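# Sharp Convergence Rates for Empirical Optimal Transport with Smooth Costs and Rough Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manole and Niles-Weed proved that the empirical optimal transport cost on $\mathbb R^d$ converges at the rate $n^{-\alpha/d}$ for costs of class $\mathcal C^\alpha$, $\alpha\le 2$. We sharpen this theorem by finding how the rate depends on the covering dimension $k$ of one of the two supports. For $\mathcal C^2$ costs and integer $k$, the worst-case rate is $n^{-1/s}$ with $s=\sum_{j=1}^d2^{-\lceil j/k\rceil}$, provided $s>2$. A linear recursion gives the exponent for every real $k$. The case $k=d$ recovers their result. For $k<d$, the rate is polynomially faster than both known bounds, $n^{-2/d}$ and $n^{-1/k}$, but slower than $n^{-2/k}$. Our lower bounds match up to constants for the empirical estimator, and up to a logarithm for arbitrary estimators. The main tool is a multiscale packing inequality for convex functions.

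## 1. Introduction

Estimates of optimal transport costs converge slowly in high dimension. Two properties are known to help: smoothness of the cost, and low intrinsic dimension of the data. This paper determines how they combine when the support of the data is not a smooth manifold.

Let $B$ be the closed unit ball of $\mathbb R^d$, let $\mathcal X\subseteq B$ be compact, let $\mathcal Y$ be a compact metric space, and let $c:\mathcal X\times\mathcal Y\to\mathbb R$ be continuous. For probability measures $\mu\in\mathcal P(\mathcal X)$ and $\nu\in\mathcal P(\mathcal Y)$, write
$$\mathcal T_c(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi,\qquad \Delta_n(c)=\mathbb E\big|\mathcal T_c(\mu_n,\nu_n)-\mathcal T_c(\mu,\nu)\big|.$$
Here $\Pi(\mu,\nu)$ is the set of couplings, and $\mu_n,\nu_n$ are the empirical measures of $n$ i.i.d. draws from $\mu$ and from $\nu$.

Manole and Niles-Weed (2024, Theorem 2) showed that $\Delta_n(c)\lesssim n^{-\alpha/d}$ for $d\ge5$ when $c(x,y)=h(x-y)$ with $h$ convex, even and of class $\mathcal C^\alpha$, $\alpha\le2$. To account for intrinsic dimension, let $N(\mathcal X,r)$ be the least number of closed balls of radius $r$ covering $\mathcal X$, and consider the following condition.

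**(S)** There are real numbers $k\in(0,d]$ and $A\ge1$ such that $N(\mathcal X,r)\le Ar^{-k}$ for all $r\in(0,1]$.

This always holds with $k=d$ and $A=3^d$. For the quadratic cost, the work of Hundrieser, Staudt and Munk (2024) gives the rate $n^{-1/k}$ under (S) when $k>2$, up to a possible logarithm. It gives $n^{-2/k}$ when $\mathcal X$ is a $\mathcal C^2$ manifold of dimension $k>4$. For $k<d$, none of the exponents $2/d$, $1/k$, $2/k$ is the right one under (S). When $k$ is an integer, we prove that the worst-case rate is
$$n^{-1/s},\qquad s=\underbrace{\tfrac12+\dots+\tfrac12}_{k}+\underbrace{\tfrac14+\dots+\tfrac14}_{k}+\cdots\quad(d\text{ terms in all}),$$
as long as $s>2$. For instance, if $k=4$ and $d=8$, both earlier bounds are $n^{-1/4}$, whereas the sharp rate is $n^{-1/3}$.

### 1.1. Example: Thin Grids

Let $d=2k$ and $c(x,y)=\|x-y\|^2$, and ignore constant factors. For integer vectors $a\in[0,\epsilon^{-1/2}]^k$ and $b\in[0,\epsilon^{-1/4}]^k$, put
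$$x_{a,b}=(\epsilon^{1/2}a,\ \epsilon^{3/4}b),\qquad y_{a,b}=(\epsilon^{1/2}a,\ \epsilon^{1/4}b).$$
Above the scale $\epsilon^{1/2}$, the points $x_{a,b}$ spread only in the first $k$ coordinates. Below that scale they spread only in the last $k$. They therefore satisfy (S).

Up to terms depending on one point only, sending $x_{a,b}$ to $y_{a',b'}$ costs $\epsilon(\|a-a'\|^2+\|b-b'\|^2)$. There are $\epsilon^{-3k/4}$ indices. If this number exceeds $2n$, a constant fraction of two uniform samples must be matched to a wrong index, and the bias is at least of order $\epsilon\asymp n^{-4/(3k)}$.

With more ambient dimensions, the construction can be repeated at finer scales. Our upper bound shows that no set is worse than these grids.

### 1.2. Our Contributions

For real $k\in(0,d]$, let $q=\lceil k\rceil$ and $\theta=k-q+1\in(0,1]$. Define
$$w_j=1\quad(j\le0),\qquad 2w_j=\theta w_{j-q}+(1-\theta)w_{j-q+1}\quad(j\ge1).\tag{1}$$
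This is the rule $w_j=w_{j-k}/2$, interpolated linearly between integers. It gives $w_j=2^{-\lceil j/k\rceil}$ for integer $k$, and $w_j=(k/(k+1))^j$ for $k\le1$. Set
$$s=\sum_{j=1}^dw_j,\qquad s_\alpha=\begin{cases}k/\alpha,&0<\alpha\le1,\\[2pt] \left(\frac2\alpha-1\right)k+\left(2-\frac2\alpha\right)s,&1\le\alpha\le2.\end{cases}$$

Theorem 3 states that $\Delta_n(c)\lesssim n^{-1/s_\alpha}$ for every $\mathcal C^\alpha$ cost when $s_\alpha>2$. It needs neither convexity nor translation invariance, and $\nu$ is arbitrary. If $k=d$, then $s_\alpha=d/\alpha$. If $k<d$ and $\alpha>1$, then Lemma 1 below gives
$$s_\alpha<\min\{k,\ d/\alpha\}.$$
For the Wasserstein costs $\|x-y\|^p$, Corollary 4 gives the exponent $\max\{s,k/p\}$.

Section 3 shows that these exponents are sharp in three settings:

- for every strictly convex $\mathcal C^2$ cost $h(x-y)$ and every real $k$;
- for every Wasserstein cost and every real $k$;
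- over the class of $\mathcal C^\alpha$ costs, for every $\alpha\in[1,2]$ and integer $k$.

We do not claim that $s_\alpha$ is sharp when $1<\alpha<2$ and $k$ is not an integer. We also leave open the logarithms in borderline cases, and the possible further gain when both supports have low dimension.

**Outline.** Sections 1.3 and 1.4 contain related work and preliminaries. Upper bounds are in Section 2 and lower bounds in Section 3. The appendices contain the deferred proofs.

### 1.3. Related Work

When $\mu=\nu$, rates in Wasserstein distance were obtained by Fournier and Guillin (2015) on $\mathbb R^d$, and by Weed and Bach (2019) in terms of covering dimensions alone. For distinct measures, Chizat et al. (2020) proved the rate $n^{-2/d}$ for the quadratic cost, and Manole and Niles-Weed (2024) extended it to smooth costs. Both arguments rest on the entropy bound of Bronshtein (1976) for convex functions.

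The closest work is that of Hundrieser, Staudt and Munk (2024), who discovered that the simpler of the two supports controls the rate. To benefit from smoothness of the cost, they pull the potentials back through a smooth parametrization of $\mathcal X$. Such a parametrization need not exist under (S). Staudt and Hundrieser (2025) transfer rates to unbounded measures. Kato and Wang (2026) find their dependence on the distance between $\mu$ and $\nu$.

Our packing argument uses the observation of Minty (1962) that $(x,v)\mapsto x+rv$ is injective on a monotone set. Carlier, Pegon and Tamanini (2023) use this device for entropic transport, and Kato and Wang (2026) use a related matching of midpoints. Pairing a cell with its polar is an idea from polytope approximation (Arya, da Fonseca and Mount, 2012). Our contribution is to apply these ideas to the same cells at $d+1$ values of $r$, one of which is favorable whatever the shape of the cell.

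### 1.4. Notation and Further Background

We write $|\cdot|$ for Lebesgue measure or cardinality, and $t_+=\max\{t,0\}$. The symbol $C_d$ denotes a constant depending only on $d$. For $\gamma,t>0$, let
$$\Phi_\gamma(t)=\begin{cases}t^{-1/\gamma},&\gamma>2,\\ t^{-1/2}\log(2+t),&\gamma=2,\\ t^{-1/2},&\gamma<2.\end{cases}$$
The next two lemmas are proved in Appendix A.

**Lemma 1.** *The sequence $(w_j)$ is positive and nonincreasing, and $w_1\le1/2$. For every $m\ge0$,*
$$\sum_{j=1}^mw_j=\theta(1-w_{m-q+1})+\sum_{j=m-q+2}^m(1-w_j).\tag{2}$$
*If $k=d$, then $s=d/2$. If $k<d$, then $k/2<s<\min\{k,d/2\}$.*

Call a finite family $(x_i,y_i)$ in $\mathcal X\times\mathcal Y$ *$\epsilon$-separated* if there are numbers $\varphi_i,\psi_i$ with
$$c(x_i,y_i)=\varphi_i+\psi_i,\qquad c(x_j,y_i)\ge\varphi_j+\psi_i+\epsilon\quad(i\ne j).\tag{3}$$
Let $M(\epsilon)\ge1$ be the supremum of the sizes of such families. The following bound is a consequence of Kantorovich duality and a theorem of Rudelson and Vershynin (2006).

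**Lemma 2.** *If $|c|\le\Lambda$, then for an absolute constant $C$,*
$$\Delta_n(c)\le C\int_0^{2\Lambda}\min\Big\{1,\sqrt{M(\epsilon)/n}\Big\}\,d\epsilon .$$
*The two samples need not be independent of each other.*

## 2. Upper Bounds under a Covering Condition

Only a one-sided smoothness condition in the first variable is needed.

**(H)** There are $\alpha\in(0,2]$ and $\Lambda>0$ such that $|c|\le\Lambda$ and, for each $(x,y)$, some $\xi\in\mathbb R^d$ with $\|\xi\|\le\Lambda$ satisfies
$$c(x',y)\le c(x,y)+\langle\xi,x'-x\rangle+\Lambda\|x'-x\|^\alpha\qquad\text{for all }x'\in\mathcal X.$$

By Taylor's theorem, (H) holds when $c(x,y)=h(x-y)$ and $h$ has finite $\mathcal C^\alpha$ norm on a convex neighborhood of $\mathcal X-\mathcal Y$.

**Theorem 3.** *Assume (S) and (H). There is a constant $C$ depending only on $d,k,\alpha$ such that, for all $n\ge1$,*
$$\sup_{\mu\in\mathcal P(\mathcal X),\ \nu\in\mathcal P(\mathcal Y)}\Delta_n(c)\le C\Lambda\,\Phi_{s_\alpha}(n/A).$$

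In particular, the rate is parametric for $k\le2$ and $\alpha>1$ in every ambient dimension, and for $k=3$, $d=4$, $\alpha=2$.

The Wasserstein costs are singular only on the diagonal, which permits a better exponent when $1<p<2$.

**Corollary 4 (Wasserstein Costs).** *Assume (S), and let $\mathcal Y=B$, $p\ge1$ and $\gamma=\max\{s,k/p\}$. Unless $p<2$ and $k=ps$,*
$$\mathbb E\big|W_p^p(\mu_n,\nu_n)-W_p^p(\mu,\nu)\big|\le C\,\Phi_\gamma(n/A),$$
*where $C$ depends only on $d,k,p$. In the excluded case, the bound holds with $A\log(2n)$ in place of $A$.*

The proof is in Appendix A.3. Both results rest on the following estimate, which takes the place of Bronshtein's bound.

**Proposition 5.** *Assume (S). Let $L,\epsilon>0$ and $\delta\in(0,1]$. Suppose that $x_i\in\mathcal X$, $v_i\in LB$ and $u_i\in\mathbb R$, $1\le i\le m$, satisfy*
$$u_j\ge u_i+\langle v_i,x_j-x_i\rangle-\frac L\delta\|x_j-x_i\|^2+\epsilon\qquad(i\ne j).$$
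*Then $m\le C_dA\,\delta^{-k}(1+L\delta/\epsilon)^s$.*

### 2.1. Proof of Theorem 3

By scaling, assume $\Lambda=1$. By Lemma 2, it suffices to prove that $M(\epsilon)\lesssim A\epsilon^{-s_\alpha}$ for $\epsilon\le2$.

Take an $\epsilon$-separated family. Let $\xi_i$ be the vector given by (H) at $(x_i,y_i)$, and put $u_i=-\varphi_i$ and $v_i=-\xi_i$. Then (3) and (H) give
$$u_j\ge u_i+\langle v_i,x_j-x_i\rangle-\|x_j-x_i\|^\alpha+\epsilon\qquad(i\ne j).\tag{4}$$

**Case 1: $1\le\alpha\le2$.** Let $\sigma=(\epsilon/2)^{1/\alpha}\le1$. For $t\ge0$ we have $t^\alpha\le\sigma^\alpha+\sigma^{\alpha-2}t^2$. Hence Proposition 5 applies with $L=1$, $\delta=\sigma^{2-\alpha}$, and $\sigma^\alpha$ in place of $\epsilon$. It yields
$$M(\epsilon)\lesssim A\sigma^{-(2-\alpha)k-(2\alpha-2)s}=A(\epsilon/2)^{-s_\alpha}.$$

**Case 2: $0<\alpha<1$.** Add (4) to the same inequality with $i$ and $j$ exchanged. Since $\|x_i-x_j\|\le2$, this gives $\epsilon\le3\|x_i-x_j\|^\alpha$. By (S), there are at most $CA\epsilon^{-k/\alpha}$ such points. ∎

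### 2.2. Proof of Proposition 5

For $b\in[0,1]$ and $\beta\in\mathbb R^d$, define
$$\Psi_b(\beta)=\sum_{j=1}^d\min\{(b-\beta_j)_+,\ \beta_j\}.$$

**Step 1: A packing inequality at every scale.** We first omit the quadratic term. Each point receives a vector $\beta^i$ that describes the shape of its cell and does not depend on the scale.

**Lemma 6.** *Let $\epsilon\in(0,1)$. Suppose that $x_i\in\mathbb R^d$, $v_i\in B$ and $u_i\in\mathbb R$, $1\le i\le m$, satisfy $u_j\ge u_i+\langle v_i,x_j-x_i\rangle+\epsilon$ for $i\ne j$. Then there are vectors $\beta^i\in\mathbb R^d$ with nonincreasing coordinates such that, for all $b\in[0,1]$,*
$$\sum_{i=1}^m\epsilon^{\Psi_b(\beta^i)}\le C_d\,N\big(\{x_1,\dots,x_m\},\epsilon^{1-b}\big).$$

*Proof.* Let $\ell_i(v)=\langle x_i,v\rangle-u_i$ and $g_i=\max_j\ell_j-\ell_i$. The hypothesis says that $\ell_i(v_i)\ge\ell_j(v_i)+\epsilon$ for $j\ne i$. The function $g_i$ is convex and nonnegative, and it vanishes at $v_i$. Define
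$$P_i=\{v\in B:g_i(v)\le\epsilon\},\qquad P_i'=\tfrac34v_i+\tfrac14P_i,$$
$$S_i=\{a\in\mathbb R^d:|\langle a,v-v_i\rangle|\le\epsilon\text{ for all }v\in P_i\}.$$
We claim that, for $i\ne j$, $a\in S_i$, $a'\in S_j$, $v\in P_i'$ and $v'\in P_j'$,
$$\big\langle (x_i+\tfrac14a)-(x_j+\tfrac14a'),\ v-v'\big\rangle>0.\tag{5}$$

Put $D=\ell_i(v)-\ell_j(v)$ and $D'=\ell_j(v')-\ell_i(v')$, so that $\langle x_i-x_j,v-v'\rangle=D+D'$. The affine function $\ell_i-\ell_j$ is at least $\epsilon$ at $v_i$, and at least $-\epsilon$ on $P_i$. Thus $D\ge\epsilon/2$, and likewise $D'\ge\epsilon/2$. Next,
$$g_i(v')=g_j(v')+D'\le\epsilon/4+D'\le2D'.$$
By convexity, $v_i+\frac{\epsilon}{2D'}(v'-v_i)\in P_i$, so $|\langle a,v'-v_i\rangle|\le2D'$. Also $|\langle a,v-v_i\rangle|\le\epsilon/4\le D'/2$. Hence $\frac14|\langle a,v-v'\rangle|\le\frac58D'$. By symmetry, $\frac14|\langle a',v-v'\rangle|\le\frac58D$. This proves (5).

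Let $r=\epsilon^{1-b}$ and
$$U_i=x_i+\tfrac14(S_i\cap rB)+rP_i'.$$
These sets are pairwise disjoint, since a common point would make the left side of (5) equal to $-r\|v-v'\|^2$. As $U_i\subseteq x_i+2rB$, we obtain
$$\sum_i|U_i|\le(3r)^d|B|\,N(\{x_1,\dots,x_m\},r).\tag{6}$$

It remains to bound $|U_i|$ from below. The compact convex set $P_i$ has nonempty interior. By John's theorem, there is a centered ellipsoid $E_i$ such that $P_i$ contains a translate of $E_i$ and lies in a translate of $dE_i$. Write its semi-axes as $\epsilon^{\beta^i_j}$, with $\beta^i_1\ge\dots\ge\beta^i_d$.

Since $P_i-v_i\subseteq2dE_i$, the set $S_i$ contains the centered segment of half-length $\epsilon^{1-\beta_j^i}/(2d)$ along the $j$th axis of $E_i$. The set $U_i$ contains a translate of the symmetric convex set $\frac14[(S_i\cap rB)+rE_i]$. Along the $j$th axis, the latter contains a centered segment of half-length
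$$\frac14\max\Big\{\min\Big(r,\frac{\epsilon^{1-\beta^i_j}}{2d}\Big),\ r\epsilon^{\beta^i_j}\Big\}\ \ge\ \frac r{8d}\,\epsilon^{\min\{(b-\beta_j^i)_+,\,\beta_j^i\}}.$$
Taking the convex hull of these orthogonal segments gives $|U_i|\ge C_d^{-1}r^d\epsilon^{\Psi_b(\beta^i)}$. Now apply (6). ∎

**Step 2: Every shape has a favorable scale.**

**Lemma 7.** *If $\beta_1\ge\dots\ge\beta_d$, then some $b\in\{w_0,\dots,w_d\}$ satisfies $k(1-b)+\Psi_b(\beta)\le s$.*

*Proof.* Choose $m\in\{0,\dots,d\}$ to maximize $\sum_{j=1}^m(\beta_j-w_j)$. Then
$$\sum_{j=m+1}^d\beta_j\le\sum_{j=m+1}^dw_j,\qquad\sum_{j=l+1}^m\beta_j\ge\sum_{j=l+1}^mw_j\quad(0\le l\le m).\tag{7}$$
Let $b=w_{m-q+1}$, which equals $w_0$ if the index is negative. By monotonicity, the indices $j\le m$ with $\beta_j<b$ form a possibly empty interval $\{l+1,\dots,m\}$. Therefore
$$\sum_{j=1}^m(b-\beta_j)_+=\sum_{j=l+1}^m(b-\beta_j)\le\sum_{j=l+1}^m(b-w_j)\le\sum_{j=m-q+2}^m(b-w_j).$$
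The last step holds because $b-w_j$ is nonpositive for $j\le m-q+1$ and nonnegative afterwards.

By (2) and $k=\theta+q-1$, the right side equals $\sum_{j=1}^mw_j-k(1-b)$. Adding the first inequality of (7) gives $\Psi_b(\beta)\le s-k(1-b)$. ∎

**Step 3: Conclusion.** Replace $(x_i,v_i,u_i,\epsilon)$ by $(x_i/\delta,\,v_i/L,\,u_i/(L\delta),\,\epsilon/(L\delta))$. We may then assume $L=\delta=1$. The rescaled points have covering numbers at most $A'r^{-k}$ for $r\le1$, where $A'$ is the original value of $A\delta^{-k}$.

Partition $\mathbb R^d$ into half-open unit cubes. For $x_i$ in the cube with center $z$, set
$$u_i'=\frac{u_i+\|x_i-z\|^2}{1+\sqrt d},\qquad v_i'=\frac{v_i+2(x_i-z)}{1+\sqrt d}\in B.$$
Within each cube, these satisfy the hypothesis of Lemma 6 with $\tau=\min\{\frac12,\epsilon/(1+\sqrt d)\}$ in place of $\epsilon$. A ball of radius at most one meets at most $3^d$ cubes. Summing Lemma 6 over the cubes therefore gives
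$$\sum_{i=1}^m\tau^{k(1-b)+\Psi_b(\beta^i)}\le C_dA'\qquad\text{for all }b\in[0,1].$$
Sum this over $b=w_0,\dots,w_d$. By Lemma 7, each $i$ contributes at least $\tau^s$. Thus $m\le(d+1)C_dA'\tau^{-s}$, and undoing the scaling proves the proposition. ∎

## 3. Lower Bounds

In this section $c(x,y)=h(x-y)$ on $B\times B$, and the two samples are independent. Let $\mathcal P_k$ be the set of measures in $\mathcal P(B)$ whose support satisfies (S) with $A=1$. Constants may depend on $h,d,k$. We consider three settings, each with its own exponent $\gamma$.

- **(L1)** The function $h$ is convex, and on some open ball inside $2B$ it is strictly convex with Lipschitz gradient. Here $\gamma=s$.
- **(L2)** $h=\|\cdot\|^p$ with $p\ge1$. Here $\gamma=k/p$.
- **(L3)** $k$ is an integer, $\alpha\in[1,2]$, and $h(z)=\sum_{j\le k}|z_j|^\alpha+\frac12\sum_{j>k}z_j^2$. Here $\gamma=s_\alpha$.

The cost $\|\cdot\|^p$ satisfies (L1) for $p>1$, and $k/p>s$ for $p=1$. Thus (L1) and (L2) together match the exponent of Corollary 4.

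The next lemma, proved in Appendix B.1, generalizes the example of Section 1.1.

**Lemma 8.** *In each setting there are $\lambda>0$ and an integer $K\ge1$ with the following property. For every $\epsilon\in(0,1)$, there is a box $I=\prod_{j=1}^d\{0,\dots,N_j-1\}$ with $N_1\ge2$ and $|I|\ge\epsilon^{-\gamma}$, and there are points $x_a,y_a\in B$ and numbers $\varphi_a,\psi_a$, $a\in I$, such that:*

1. *the set $\{x_a\}$ satisfies (S) with $A=1$;*
2. *the reduced cost $e(a,b)=c(x_a,y_b)-\varphi_a-\psi_b$ vanishes for $a=b$, is always at least $\lambda\epsilon\|a-b\|_\infty$, and is at most $K\lambda\epsilon$ when $\|a-b\|_\infty=1$.*

### 3.1. Lower Bounds for the Empirical Optimal Transport Cost

The rate $n^{-1/2}$ cannot be improved, as one sees by taking $\mu$ to be a point mass. We therefore focus on $\gamma>2$.

**Proposition 9.** *In each of (L1)–(L3), for all $n\ge1$,*
$$\sup_{\mu\in\mathcal P_k,\ \nu\in\mathcal P(B)}\Delta_n(c)\gtrsim n^{-1/\gamma}.$$

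*Proof.* Apply Lemma 8 with $\epsilon=(2n)^{-1/\gamma}$, so that $|I|\ge2n$. Let $\mu$ and $\nu$ be uniform on $\{x_a\}$ and $\{y_a\}$. The terms $\varphi_a$ and $\psi_b$ contribute sample means to $\mathcal T_c(\mu_n,\nu_n)$, whose total expectation is $\mathcal T_c(\mu,\nu)$.

The index of each observation from $\mu$ is absent from the second sample with probability at least $1/2$. Such an observation pays a reduced cost of at least $\lambda\epsilon$ under every coupling. Hence $\mathbb E\mathcal T_c(\mu_n,\nu_n)-\mathcal T_c(\mu,\nu)\ge\lambda\epsilon/2$. ∎

For integer $k$, the supports used in (L1) and (L3) lie in Lipschitz images of $[0,1]^k$, with Lipschitz constants independent of $n$ (Appendix B.1). Theorem 3 is therefore sharp even over Lipschitz surfaces.

### 3.2. Minimax Lower Bounds

No other estimator achieves a better exponent.

**Theorem 10.** *In each of (L1)–(L3), if $\gamma>2$, then for all large $n$,*
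$$\inf_{\widehat{\mathcal T}_n}\ \sup_{\mu\in\mathcal P_k,\ \nu\in\mathcal P(B)}\mathbb E\big|\widehat{\mathcal T}_n-\mathcal T_c(\mu,\nu)\big|\gtrsim\frac{n^{-1/\gamma}}{\log n},$$
*where the infimum is over measurable functions of the two samples.*

The proof, in Appendix B.2, applies the moment-matching method of Lepski, Nemirovski and Spokoiny (1999) to the grids of Lemma 8. Niles-Weed and Rigollet (2022) use moment matching for Wasserstein distances. A reduction through pairs of nearby points, in the full-dimensional case, also appears in Section 3.1 of the preprint arXiv:2612.36049.

## Appendix A. Omitted Proofs from Sections 1 and 2

### A.1. Proof of Lemma 1

For $q=1$, the first assertions follow from $w_j=(k/(k+1))^j$. For $q\ge2$, we have $w_1=1/2$, and positivity and monotonicity follow from (1) by induction.

Both sides of (2) vanish at $m=0$. From $m-1$ to $m$, the right side increases by
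$$\theta(w_{m-q}-w_{m-q+1})+w_{m-q+1}-w_m=w_m,$$
which proves (2).

If $k=d$, then $w_1=\dots=w_d=1/2$. If $k<d$, then either $d>q$ or $\theta<1$, and (1) gives $w_d<1/2$. Hence $s<d/2$. Moreover, (2) with $m=d$ expresses $k-s$ as a combination of $w_{d-q+1},\dots,w_d$ with positive weights summing to $k$. Thus $0<k-s<k/2$. ∎

### A.2. Proof of Lemma 2

A class $\mathcal F$ is said to *$t$-shatter* the points $x_1,\dots,x_m$ if there are levels $\varphi_i$ with the following property. For every $J\subseteq\{1,\dots,m\}$, some $f\in\mathcal F$ satisfies $f(x_i)\le\varphi_i$ for $i\in J$ and $f(x_i)\ge\varphi_i+t$ for $i\notin J$.

Let $v(\mathcal F,t)$ be the largest size of a $t$-shattered set. Let $D(\mathcal F,t)$ be the supremum, over finitely supported probability measures $Q$, of the logarithm of the $t$-packing number of $\mathcal F$ in $L^2(Q)$. Theorem 1.2 of Rudelson and Vershynin (2006) gives, for every class and an absolute constant $C$,
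$$\int_0^\infty\sqrt{D(\mathcal F,t)}\,dt\le C\int_0^\infty\sqrt{v(\mathcal F,t)}\,dt.\tag{8}$$

Let $\mathcal F$ consist of the functions $f=\min_y\{c(\cdot,y)-\psi(y)\}$, with $\psi$ continuous and $\min f=0$. Define $\mathcal G$ on $\mathcal Y$ symmetrically. These classes are equicontinuous and take values in $[0,2\Lambda]$. Kantorovich duality (Villani, 2008, Theorem 5.10) gives
$$|\mathcal T_c(\mu_n,\nu_n)-\mathcal T_c(\mu,\nu)|\le\sup_{f\in\mathcal F}\Big|\int f\,d(\mu_n-\mu)\Big|+\sup_{g\in\mathcal G}\Big|\int g\,d(\nu_n-\nu)\Big|.$$

Suppose that $\mathcal F$ $t$-shatters $x_1,\dots,x_m$. Let $f_i$ correspond to $J=\{i\}$, and let $y_i$ attain the minimum defining $f_i(x_i)$. For $j\ne i$,
$$c(x_j,y_i)-c(x_i,y_i)\ge f_i(x_j)-f_i(x_i)\ge\varphi_j-\varphi_i+t.$$
This is (3) with $\psi_i=c(x_i,y_i)-\varphi_i$. Thus $v(\mathcal F,t)\le M(t)$.

The restriction $\mathcal F_n$ of $\mathcal F$ to the sample therefore satisfies $v(\mathcal F_n,t)\le\min\{n,M(t)\}$, and $v(\mathcal F_n,t)=0$ for $t>2\Lambda$. Symmetrization, Dudley's entropy bound and (8), applied to $\mathcal F_n$, give
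$$\mathbb E\sup_{f\in\mathcal F}\Big|\int f\,d(\mu_n-\mu)\Big|\le\frac{2\Lambda}{\sqrt n}+\frac C{\sqrt n}\int_0^{2\Lambda}\sqrt{\min\{n,M(t)\}}\,dt.$$
The first term is absorbed by the second because $M\ge1$. Definition (3) is symmetric in the two spaces, so the same bound holds for $\mathcal G$. ∎

### A.3. Proof of Corollary 4

For $p\ge2$ we have $\gamma=s$ by Lemma 1, and Theorem 3 applies with $\alpha=2$.

Let $p<2$ and $\epsilon\le8$. Take an $\epsilon$-separated family, and write $z_i=x_i-y_i$. Concavity of $t\mapsto t^{p/2}$ gives, for $z\ne0$ and all $a\in\mathbb R^d$,
$$\|z+a\|^p\le\|z\|^p+p\|z\|^{p-2}\langle z,a\rangle+\|z\|^{p-2}\|a\|^2.$$
For each dyadic $\delta\in[\epsilon^{1/p}/4,1]$, consider the indices with $\delta<\|z_i\|\le2\delta$. By (3), they satisfy the hypothesis of Proposition 5 with $u_i=-\varphi_i$, $v_i=-p\|z_i\|^{p-2}z_i$ and $L=4\delta^{p-1}$. Their number is therefore at most $CA\delta^{ps-k}\epsilon^{-s}$.

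The remaining indices have $\|z_i\|\le\epsilon^{1/p}/2$. For two of them, (3) gives $c(x_i,y_j)+c(x_j,y_i)\ge2\epsilon$, which forces $\|x_i-x_j\|\ge\epsilon^{1/p}/2$. By (S), there are at most $CA\epsilon^{-k/p}$ of them.

Summing over $\delta$ gives $M(\epsilon)\lesssim A\epsilon^{-\gamma}$ if $k\ne ps$, and Lemma 2 applies. If $k=ps$, there is an extra factor $\log(2+1/\epsilon)$. It is $O(\log(2n))$ for $\epsilon\ge1/n$, while smaller $\epsilon$ contribute at most $1/n$ to the integral in Lemma 2. ∎

## Appendix B. Omitted Proofs from Section 3

### B.1. Proof of Lemma 8

Given exponents $0\le l_j\le t_j$ with $l_1>0$, put $N_j=\lceil\epsilon^{-l_j}\rceil$ and
$$g_a=(\epsilon^{t_j}a_j)_{j=1}^d\in[0,1]^d,\qquad J_j=[t_j-l_j,\,t_j].$$
In each case we will have $\sum_jl_j=\gamma$ and
$$\sum_{j=1}^d|J_j\cap[0,\rho]|\le k\rho\qquad\text{for all }\rho\ge0.\tag{9}$$

The $j$th coordinates of the points $g_a$ can be covered by $2\epsilon^{-|J_j\cap[0,\rho]|}$ intervals of length $\epsilon^\rho$. Hence (9) gives $N(\{g_a\},r)\le Cr^{-k}$ for $r\le\sqrt d$, and so
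$$N(\{\eta g_a\},r)\le\max\{1,\ C\eta^kr^{-k}\}.$$
We take $\{x_a\}$ to be a translate of $\{\eta g_a\}$. Property 1 then holds for a small enough constant $\eta>0$.

**Case (L1).** Take $l_j=w_j$ and $t_j=1-w_j$. To check (9), let $\phi(t)=(t-1+\rho)_+$, so that $|J_j\cap[0,\rho]|=\phi(2w_j)-\phi(w_j)$. By (1) and convexity,
$$\phi(2w_j)\le\theta\phi(w_{j-q})+(1-\theta)\phi(w_{j-q+1}).$$
For each integer $m\ge0$, telescoping gives $\sum_{j=1}^d[\phi(w_{j-m})-\phi(w_j)]\le m\phi(1)=m\rho$. Since $\theta q+(1-\theta)(q-1)=k$, inequality (9) follows.

Let the ball in (L1) have center $z_*$ and radius $4R$. By strict convexity, for every small enough $v$, the minimum of $h-\langle\nabla h(z_*)-v,\cdot\rangle$ over $z_*+RB$ is attained in the interior. Put $v_a=\eta(\epsilon^{w_j}a_j)_j$, whose norm is at most $\eta\sqrt d$. For small $\eta$, there are thus points $z_a\in z_*+RB$ with $\nabla h(z_a)=\nabla h(z_*)-v_a$. Define
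$$x_a=\tfrac12z_*+\eta g_a,\qquad y_a=x_a-z_a,$$
$$\varphi_a=\langle\nabla h(z_*),x_a\rangle-\tfrac12\eta^2\epsilon\|a\|^2,\qquad\psi_a=h(z_a)-\varphi_a.$$
If $\eta\sqrt d\le R$, all these points lie in $B$. With $\xi=x_a-x_b$ we have $\langle v_b,\xi\rangle=\eta^2\epsilon\langle b,a-b\rangle$, and therefore
$$e(a,b)=\big[h(z_b+\xi)-h(z_b)-\langle\nabla h(z_b),\xi\rangle\big]+\tfrac12\eta^2\epsilon\|a-b\|^2.$$
The bracket lies between $0$ and $C\|\xi\|^2$. Since $w_j\le1/2$, we have $\|\xi\|^2\le\eta^2\epsilon\|a-b\|^2$. This proves property 2.

**Case (L2).** Take $t_j=1/p$, $l_j=k/(pd)$ and $x_a=y_a=\eta g_a$. The left side of (9) is convex on $[0,1/p]$, equals $k\rho$ at both endpoints, and is constant afterwards. So (9) holds. With $\varphi=\psi=0$, we get $e(a,b)=\eta^p\epsilon\|a-b\|^p$.

**Case (L3).** Let $\kappa=2-2/\alpha$. For $j\le k$, take $l_j=t_j=1/\alpha=1-\kappa/2$. For $j>k$, take $l_j=\kappa w_j$ and $t_j=1-\kappa w_j$. Then
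$$\sum_jl_j=k/\alpha+\kappa(s-k/2)=s_\alpha.$$
For each $j\le k$, the intervals $J_j,J_{j+k},\dots$ are consecutive and start at zero, which gives (9).

Let $x_a=\eta g_a$. Let $y_a$ agree with $x_a$ in the first $k$ coordinates and have $j$th coordinate $\eta\epsilon^{l_j}a_j$ for $j>k$. Expanding the squares and collecting the terms that depend only on $a$ or only on $b$ leaves
$$e(a,b)=\eta^\alpha\epsilon\sum_{j\le k}|a_j-b_j|^\alpha+\tfrac12\eta^2\epsilon\sum_{j>k}(a_j-b_j)^2.$$
This proves property 2. ∎

**Remark (Lipschitz surfaces).** For integer $k$, the intervals $J_j,J_{j+k},\dots$ are consecutive and start at zero in (L1) as well. Fix $j\le k$, and traverse the grid in the coordinates $j,j+k,\dots$ in lexicographic order. There are $O(\epsilon^{-t_i})$ steps whose first changed coordinate is $i$, and each has length $O(\epsilon^{t_i})$. The resulting path has bounded length. The full grid lies in a product of $k$ such paths, hence in a Lipschitz image of $[0,1]^k$.

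### B.2. Proof of Theorem 10

Apply Lemma 8, and write $a'=a+(1,0,\dots,0)$. The box $I$ contains at least $|I|/(2(K+1)^d)$ pairs $\{a,a'\}$ with $a\in(K+1)\mathbb Z^d$. Distinct pairs are at $\ell_\infty$ distance at least $K$. Choose $\epsilon\asymp n^{-1/\gamma}$ so that there are at least $n$ pairs, and keep exactly $n$.

Let $\nu$ be uniform on the corresponding $2n$ points $y_a,y_{a'}$. For $\vartheta\in[-1,1]^n$, let $\mu_\vartheta\in\mathcal P_k$ give masses $(1\pm\vartheta_i)/(2n)$ to the points $x_a,x_{a'}$ of the $i$th pair.

Every coupling must move the surplus $|\vartheta_i|/(2n)$ to another index. By Lemma 8, the cheapest destination in reduced cost is the other member of the pair, and these moves together define a coupling. Consequently,
$$\mathcal T_c(\mu_\vartheta,\nu)=\mathcal T_c(\mu_0,\nu)+\frac1n\sum_{i=1}^n\big(A_i\vartheta_i+B_i|\vartheta_i|\big),\tag{10}$$
where $B_i=\frac14(e(a,a')+e(a',a))\ge\lambda\epsilon/2$. The coefficients are uniformly bounded, since property 2 implies $|\varphi_a-\varphi_{a'}|\le2\|c\|_\infty$.

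We use Lemma 1 of Cai and Low (2011), together with Bernstein's estimate for polynomial approximation of $|t|$. For every even $L\ge2$, they give probability measures $\pi_0,\pi_1$ on $[-1,1]$ with equal moments up to order $L$ and
$$\int|t|\,d(\pi_1-\pi_0)\ge c_0/L,$$
where $c_0>0$ is absolute.

Take $L=2\lceil\log n\rceil$, and draw $\vartheta$ from $\pi_0^{\otimes n}$ or $\pi_1^{\otimes n}$. The means of (10) under the two priors differ by at least $4\tau$, where $\tau=c_0\lambda\epsilon/(8L)$. Its standard deviations are $O(n^{-1/2})$, which is $o(\tau)$ because $\gamma>2$.

The pairs visited by the first sample are i.i.d. uniform, whatever $\vartheta$ is. With probability at least $1-n/(L+1)!=1-o(1)$, no pair is visited more than $L$ times. Given such a sequence of pairs, the law of the sample depends only on the first $L$ moments of the prior. The two marginal laws of the data are therefore at total variation distance $o(1)$.

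By Chebyshev's inequality, (10) lies within $\tau$ of its prior mean with probability $1-o(1)$. On that event, an estimate with error less than $\tau$ identifies the prior. Hence every estimator has error at least $\tau$ with probability at least $1/2-o(1)$ under one of the priors. Since $\tau\asymp n^{-1/\gamma}/\log n$, the theorem follows. ∎
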